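# A Finite-Index Criterion for Route Following with Predicted-Flow Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Predicted-flow control barrier functions (P-CBFs) maintain a plan that stays in a safe set and ends in a backup set. Every motion that they produce is safe. This article asks which safe motions they can produce, assuming that both sets are compact with regular boundaries and the safe set is connected. Since the plan evolves continuously, it acts as a tether: for general dynamics, the state stays bounded in a covering space of the safe set. We prove that this is the only obstruction for a class of mechanical systems that can brake and maneuver at low speed, and whose barrier functions do not decrease when the speed is reduced. For this class, a route with uniform state and input margins and bounded input rate is executed by some P-CBF design if and only if it is bounded in such a covering space. Piecewise-linear plans suffice. Thus, all such routes are executable if and only if the fundamental group of some component of the backup set has finite-index image in that of the safe set. For a double integrator in four or more dimensions with polynomial constraints, this property is undecidable, and the required horizon has no computable bound. The results are applied to a car and a spacecraft.

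## I. Introduction

Control barrier functions (CBFs) keep the state in a safe set $\mathcal C_{\rm s}$ by constraining the control at each instant [3]. Backup CBFs accommodate input limits by requiring that a predicted trajectory stay in $\mathcal C_{\rm s}$ and reach a backup set $\mathcal C_{\rm b}$ [4]. Recent methods make the prediction adjustable by treating its parameters as additional states [2], [5], [6]. In particular, Safari and Hoagg [1] construct a P-CBF pair that has a fixed horizon, applies to non-control-affine systems, and yields a convex optimization that is always feasible.

The conservatism of these methods is usually measured by the set of states that they certify [4], [5], [7]. By this measure, a richly parametrized P-CBF resembles model predictive control (MPC) with the same terminal constraint [8]. However, MPC can replace its plan, whereas a P-CBF can only deform it. Hence, a route might be impossible to follow even though each of its states has a feasible plan. This matters for persistent tasks such as patrolling.

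Topology is known to restrict continuous state feedback. Examples include the obstruction to global attitude stabilization [9] and necessary conditions for safety based on the Euler characteristic [10], [11]. These results do not determine which motions are available to a controller that carries a plan as an internal state. The closest idea comes from tethered robots, whose configurations are described by homotopy classes of a physical cable [12], [13].

This article shows that the predicted flow is a tether whose far end slides in $\mathcal C_{\rm b}$. Throughout, both sets are compact with regular boundaries, $\mathcal C_{\rm s}$ is connected, and routes have uniform margins and bounded input rate. The tether gives a necessary condition for general dynamics (Theorem 1). The main contribution is the converse for the mechanical systems of Assumption 1: the piecewise-linear design of [1], with suitable horizon, resolution, and gains, executes every route that needs at most a given length of tether (Theorem 2). This yields the finite-index criterion (Corollary 1). For double integrators in four or more dimensions, the horizon needed to undo accumulated winding has no computable bound (Theorem 3).

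The converse uses the steering construction behind homotopy lifting for nonholonomic systems [14], [15], together with time scaling of mechanical trajectories [16]. Theorem 3 adapts the idea that undecidability in group theory forces long homotopies [17]. Undecidability of a different question, stability of linear MPC, is shown in [18].

## II. Preliminaries

Let $\mathcal X$ be a smooth, properly embedded submanifold of a Euclidean space, with the induced Riemannian metric. A set $\{x\in\mathcal X: h(x)\ge0\}$ is *regular* if it is nonempty and compact, $h$ is continuously differentiable, and $0$ is a regular value of $h$. A regular set is a manifold with boundary and has finitely many components. Its interior is $\{h>0\}$, and the inclusion of the interior is a homotopy equivalence.

Let $\mathcal C$ be regular and connected, and let $\mathcal B\subseteq\mathcal C$ be a component of a regular set. Let $\operatorname{ind}\mathcal B$ denote the index of the image of $\pi_1(\mathcal B)$ in $\pi_1(\mathcal C)$. Let $\Pi\colon\tilde{\mathcal C}_{\mathcal B}\to\mathcal C$ be the connected covering associated with this image. The following facts are standard [19, Sec. 1.3].

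- **(F1)** Paths and homotopies in $\mathcal C$ lift uniquely once an initial lift is given.
- **(F2)** The inclusion of $\mathcal B$ lifts to an embedding $\iota$ with image $\tilde{\mathcal B}$, and $\pi_1(\tilde{\mathcal B})\to\pi_1(\tilde{\mathcal C}_{\mathcal B})$ is onto.
- **(F3)** Each fiber of $\Pi$ has $\operatorname{ind}\mathcal B$ points, and lifting loops permutes these points transitively.

For $y\in\tilde{\mathcal C}_{\mathcal B}$, let $\ell(y)$ be the infimum of the lengths of paths from $y$ to $\tilde{\mathcal B}$, where length is measured after projection to $\mathcal C$. The covering is a complete, locally compact length space, so the Hopf–Rinow theorem implies that $\ell$ has compact sublevel sets. Thus, $\ell$ is bounded if $\operatorname{ind}\mathcal B<\infty$, and $\ell$ is unbounded on every infinite subset of a fiber.

## III. Predicted-Flow Control Barrier Functions

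This section recalls the construction of [1], with $\mathcal X$ in place of $\mathbb R^n$ to allow for angles. Consider

$$\dot x(t)=f(x(t),u(t)),\qquad x(t)\in\mathcal X,\quad u(t)\in\mathcal U,\tag{1}$$

where $f$ is continuously differentiable, (1) is forward complete, and $\mathcal U\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}\mathcal U$. We assume throughout that $\mathcal C_{\rm s}\triangleq\{h_{\rm s}\ge0\}$ is regular and connected, and that $\mathcal C_{\rm b}\triangleq\{h_{\rm b}\ge0\}\subseteq\mathcal C_{\rm s}$ is regular. Section II is applied with $\mathcal C=\mathcal C_{\rm s}$ and with $\mathcal B$ a component of $\mathcal C_{\rm b}$. Define $f_{\max}\triangleq\max_{\mathcal C_{\rm s}\times\mathcal U}\|f\|$.

The backup control $u_{\rm b}\colon\mathcal X\to\mathcal U$ is continuously differentiable, and $f_{\rm b}(x)\triangleq f(x,u_{\rm b}(x))$. As in [1], we assume there are extended class-$\mathcal K$ functions $\alpha_{\rm b},\alpha_{\rm s}$ such that on $\mathcal C_{\rm b}$,

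$$L_{f_{\rm b}}h_{\rm b}+\alpha_{\rm b}(h_{\rm b})\ge0,\qquad L_{f_{\rm b}}h_{\rm s}+\alpha_{\rm s}(h_{\rm s})\ge0.\tag{2}$$

In particular, $\mathcal C_{\rm b}$ is forward invariant under $u_{\rm b}$.

Let $0<\delta<T$. Let $\xi$ be continuously differentiable and nondecreasing, with $\xi=0$ on $[0,T-\delta]$ and $\xi=1$ on $[T,\infty)$. Let $k\colon\mathbb R^d\to\mathbb R$ be continuously differentiable. The parametric plan $u_{\rm p}(\tau;\theta)$ is continuous, is continuously differentiable in $\theta$, and belongs to $\mathcal U$ whenever $k(\theta)\ge0$. The planning control is

$$\pi(\tau,x;\theta)\triangleq[1-\xi(\tau)]u_{\rm p}(\tau;\theta)+\xi(\tau)u_{\rm b}(x).$$

For $\bar x\triangleq(x,\theta,\gamma)$, the predicted flow $\phi(\cdot;\bar x)$ solves $\partial\phi/\partial\tau=f(\phi,\pi(\tau,\phi;\theta))$ with $\phi(\gamma;\bar x)=x$. Define

$$\psi_{\rm s}(\bar x)\triangleq\min_{\tau\in[\gamma,\gamma+T]}h_{\rm s}(\phi(\tau;\bar x)),\qquad\psi_{\rm t}(\bar x)\triangleq h_{\rm b}(\phi(\gamma+T;\bar x)),$$

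and let $\Psi$ be the set on which $k(\theta)$, $\gamma$, $\psi_{\rm s}$, and $\psi_{\rm t}$ are all nonnegative. The augmented dynamics are

$$\dot x=f(x,\pi(\gamma,x;\theta)),\qquad\dot\theta=\omega,\qquad\dot\gamma=z,\tag{3}$$

where $(\omega,z)\in\mathbb R^d\times\mathcal Z$ and $\mathcal Z$ is an interval containing $[0,1]$. Thus, $\omega$ has no prescribed bound, as in the simulations of [1]. Let $K(\bar x)$ be the set of $(\omega,z)$ such that

$$\begin{aligned}k'(\theta)\omega+\alpha_\theta(k(\theta))&\ge0,&z+\alpha_\gamma(\gamma)&\ge0,\\ D\psi_{\rm s}(\bar x)+\alpha_{\rm s}(\psi_{\rm s}(\bar x))&\ge0,&D\psi_{\rm t}(\bar x)+\alpha_{\rm b}(\psi_{\rm t}(\bar x))&\ge0,\end{aligned}\tag{4}$$

where $D$ is the directional derivative along (3), and $\alpha_\theta,\alpha_\gamma$ are extended class-$\mathcal K$. By [1, Theorem 2], $K(\bar x)$ is nonempty on $\Psi$.

A *design* is a choice of $T,\delta,\xi,d,u_{\rm p},k$, and the four gain functions, subject to (2). It is a *spline design* if $u_{\rm p}(\tau;\theta)=\sum_{i=1}^p\theta_i\beta_i(\tau)$, where $\beta_1,\ldots,\beta_p$ are the degree-one B-splines on a uniform grid of $[0,T]$, held constant after $T$.

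## IV. Problem Formulation

**Definition 1.** Let $\varepsilon\in(0,1)$. An *$\varepsilon$-route* is a solution $(x_{\rm r},u_{\rm r})$ to (1) on $[0,\infty)$ such that $u_{\rm r}$ is continuously differentiable and, for all $t\ge0$,

$$h_{\rm s}(x_{\rm r}(t))\ge\varepsilon,\qquad u_{\rm r}(t)\in(1-\varepsilon)\mathcal U,\qquad\|\dot u_{\rm r}(t)\|\le1/\varepsilon.$$

A *route* is an $\varepsilon$-route for some $\varepsilon$.

**Definition 2.** A design *executes* a route if (3) has a locally absolutely continuous solution $\bar x\colon[0,\infty)\to\Psi$ such that $(\omega,z)\in K(\bar x)$ almost everywhere, $x=x_{\rm r}$, and $\pi(\gamma,x;\theta)=u_{\rm r}$. A route is *executable* if some design executes it.

The initial plan and the selection from $K$ are free in Definition 2. Hence, a route that is not executable cannot be obtained with any cost, horizon, or parametrization.

**Problem 1.** Determine which routes are executable, and determine the backup sets for which all routes are executable.

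The answer uses the following quantity. The *tether radius* of a continuous $x\colon[0,\infty)\to\mathcal C_{\rm s}$ is

$$\Lambda(x)\triangleq\inf_{\mathcal B,\,\tilde x}\ \sup_{t\ge0}\ \ell(\tilde x(t))\in[0,\infty],$$

where $\mathcal B$ ranges over the components of $\mathcal C_{\rm b}$, and $\tilde x$ ranges over the lifts of $x$ to $\tilde{\mathcal C}_{\mathcal B}$. Note that $\Lambda(x)$ does not depend on a design.

The sufficient condition requires the following assumption. The necessary condition does not.

**Assumption 1.** The state is $x=(q,\nu)\in\mathcal Q\times\mathbb R^{n_\nu}$, and the control is $u=(a,w)\in\mathcal A\times\mathcal W=\mathcal U$, where $a\in\mathbb R^{n_\nu}$ and $w$ may be absent. Furthermore:

*(a)* The dynamics are
$$\dot q=G(q,w)\nu,\qquad M(q)\dot\nu+c(q,\nu)=a,\tag{5}$$
where $G,M,c$ are smooth, $M(q)$ is invertible, and $c(q,\lambda\nu)=\lambda^2c(q,\nu)$ for all $\lambda\ge0$.

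*(b)* The vector fields $\mathcal F\triangleq\{G(\cdot,w)e: w\in\operatorname{int}\mathcal W,\ \|e\|\le1\}$ and their iterated Lie brackets span every tangent space of $\mathcal Q$.

*(c)* For all $\lambda\in[0,1]$, $h_{\rm s}(q,\lambda\nu)\ge h_{\rm s}(q,\nu)$ and $h_{\rm b}(q,\lambda\nu)\ge h_{\rm b}(q,\nu)$.

Parts (a) and (b) hold for the non-control-affine car in [1] and for fully actuated mechanical systems without potential or friction forces. Part (c) states that slowing down is not harmful.

## V. Executable Routes

### A. The Predicted Flow Is a Tether

The next result applies to every continuous trajectory in $\Psi$.

**Theorem 1.** Consider any design, and let $\bar x\colon[0,\infty)\to\Psi$ be continuous. Then, the following statements hold:

*(a)* $\Lambda(x)\le f_{\max}T$.

*(b)* For each $\varepsilon\in(0,1)$, there exists $r>0$, independent of the design, such that every $\varepsilon$-route with $\sup_t\operatorname{dist}(x_{\rm r}(t),x(t))\le r$ satisfies $\Lambda(x_{\rm r})\le f_{\max}T+r$.

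*(c)* Let $\chi\colon\mathcal C_{\rm s}\to\mathbb R/\mathbb Z$ be continuously differentiable and have a continuous real-valued branch $\chi_{\rm b}$ on $\mathcal C_{\rm b}$. Then, the net change of $\chi(x)$ over any time interval has magnitude at most
$$2T\max_{\mathcal C_{\rm s}\times\mathcal U}|\chi'f|+\max\chi_{\rm b}-\min\chi_{\rm b}.$$

*Proof.* Define $H(t,s)\triangleq\phi(\gamma(t)+s;\bar x(t))$, which is a continuous map from $[0,\infty)\times[0,T]$ to $\mathcal C_{\rm s}$. The path $H(\cdot,T)$ lies in $\mathcal C_{\rm b}$, and thus in one component $\mathcal B$. By (F1), $H$ has a lift $\tilde H$ with $\tilde H(t,T)=\iota(H(t,T))$. Then, $\tilde H(\cdot,0)$ is a lift of $x$, and $\tilde H(t,\cdot)$ joins it to $\tilde{\mathcal B}$ with length at most $f_{\max}T$. This proves (a).

To prove (b), let $r$ be less than the injectivity radius of $\mathcal X$ on $\mathcal C_{\rm s}$ and less than the distance from $\{h_{\rm s}\ge\varepsilon\}$ to $\{h_{\rm s}\le0\}$. The shortest geodesic from $x_{\rm r}(t)$ to $x(t)$ lies in $\mathcal C_{\rm s}$ and is continuous in $t$. Prepend it to $H(t,\cdot)$, and repeat the argument.

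To prove (c), lift $\chi\circ H$ to a real-valued $\hat\chi$ with $\hat\chi(t,T)=\chi_{\rm b}(H(t,T))$. Since $|\hat\chi(t,0)-\hat\chi(t,T)|\le T\max|\chi'f|$ for all $t$, the bound follows from the triangle inequality. ∎

The proof uses only a continuous family of safe paths of bounded length that end in $\mathcal C_{\rm b}$. Thus, it also applies to the methods in [2], [4], [5].

### B. Design of a Plan That Executes the Route

The converse requires a plan that never jumps and whose duration stays bounded as the route grows longer. Shortest return paths can jump, and retracing the route takes unbounded time. The next result provides suitable return paths, without regard to the dynamics.

**Lemma 1.** Let $\varepsilon\in(0,1)$ and $R>0$, and assume $f_{\max}>0$. There exists a compact set $\mathcal G\subset C([0,1],\mathcal X)$ of paths that lie in $\operatorname{int}\mathcal C_{\rm s}$ and end in $\operatorname{int}\mathcal C_{\rm b}$, with the following property. For each $\varepsilon$-route with $\Lambda(x_{\rm r})<R$, there is a map $t\mapsto g_t\in\mathcal G$ such that $g_t(0)=x_{\rm r}(t)$. These maps have a common modulus of uniform continuity.

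*Proof.* Since $\mathcal C_{\rm b}$ has finitely many components, it suffices to fix $\mathcal B$ and consider the routes that have a lift $\tilde x_{\rm r}$ in the compact set

$$\mathcal Y\triangleq\{y\in\tilde{\mathcal C}_{\mathcal B}:\ell(y)\le R,\ h_{\rm s}(\Pi(y))\ge\varepsilon\}.$$

Let $\tilde{\mathcal C}^\circ\triangleq\Pi^{-1}(\operatorname{int}\mathcal C_{\rm s})$ and $\tilde{\mathcal B}^\circ\triangleq\iota(\operatorname{int}\mathcal B)$. Both are path connected, and (F2) implies that $\pi_1(\tilde{\mathcal B}^\circ)\to\pi_1(\tilde{\mathcal C}^\circ)$ is onto.

Choose $r>0$ such that each closed ball in $\tilde{\mathcal C}^\circ$ of radius $4r$ centered in $\mathcal Y$ is compact and strongly convex. Thus, any two of its points are joined within it by a unique shortest geodesic, which depends continuously on them. Choose $y_1,\ldots,y_J\in\mathcal Y$ such that each point of $\mathcal Y$ is within $r$ of one of them. For each $i$, choose a path $b_i$ in $\tilde{\mathcal C}^\circ$ from $y_i$ to $\tilde{\mathcal B}^\circ$.

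Suppose $\operatorname{dist}(y_i,y_j)\le3r$. Consider the path that follows $b_i$ backward, then the geodesic from $y_i$ to $y_j$, and then $b_j$. Its endpoints are in $\tilde{\mathcal B}^\circ$. By the surjectivity above, it is homotopic with fixed endpoints to a path in $\tilde{\mathcal B}^\circ$. Hence, there is a continuous $\Gamma_{ij}\colon[0,1]^2\to\tilde{\mathcal C}^\circ$ such that

$$\Gamma_{ij}(0,\cdot)=b_i,\qquad\Gamma_{ij}(1,\cdot)=b_j,\qquad\Gamma_{ij}(s,1)\in\tilde{\mathcal B}^\circ,$$

and $\Gamma_{ij}(\cdot,0)$ is the geodesic from $y_i$ to $y_j$. For $\operatorname{dist}(y,y_i)\le2r$ and $s\in[0,1]$, let $F_{ij}(y,s)$ be the projection of the path that follows the geodesic from $y$ to $\Gamma_{ij}(s,0)$ on $[0,\frac12]$ and then follows $\Gamma_{ij}(s,\cdot)$ on $[\frac12,1]$. There are finitely many maps $F_{ij}$, and each is continuous on a compact set. Let $\mathcal G$ be the union of their images.

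Given a route, let $t_l\triangleq lr/f_{\max}$, and choose $i_l$ such that $\operatorname{dist}(\tilde x_{\rm r}(t_l),y_{i_l})\le r$. Since $\tilde x_{\rm r}$ has speed at most $f_{\max}$, it follows that $\operatorname{dist}(y_{i_l},y_{i_{l+1}})\le3r$. For $t\in[t_l,t_{l+1}]$, define

$$g_t\triangleq F_{i_li_{l+1}}\big(\tilde x_{\rm r}(t),\,(t-t_l)f_{\max}/r\big).$$

Consecutive definitions agree at $t_{l+1}$. The common modulus exists because the finitely many $F_{ij}$ are uniformly continuous and their arguments are uniformly Lipschitz in $t$. ∎

The next result connects nearby rest states by maneuvers that depend continuously on their endpoints. The construction is of the type used in [14], [15].

**Lemma 2.** Let Assumption 1 be satisfied, let $\mathcal D\subset\mathcal Q$ be compact, and let $\eta>0$. There exist $r,\Delta>0$ and controls $\sigma_{q,q'}\colon[0,\Delta]\to\operatorname{int}\mathcal U$, defined for $q\in\mathcal D$ and $\operatorname{dist}(q,q')\le r$, such that:

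*(a)* $\sigma_{q,q'}$ steers $(q,0)$ to $(q',0)$, and the state stays within $\eta$ of $(q,0)$.

*(b)* $\sigma_{q,q'}(\tau)$ is continuous in $(q,q',\tau)$, is smooth in $\tau$, and vanishes for $\tau$ near $0$ and $\Delta$.

*Proof.* Let $n\triangleq\dim\mathcal Q$. We use Krener's construction [20]: under Assumption 1(b), for each $\bar q\in\mathcal Q$ and $\eta'>0$, there exist $X_1,\ldots,X_n\in\mathcal F$ and $\bar s\in\mathbb R^n$ with $\|\bar s\|_1<\eta'$ such that $s\mapsto\Phi_s(\bar q)$ has rank $n$ at $\bar s$, where

$$\Phi_s\triangleq\exp(s_nX_n)\circ\cdots\circ\exp(s_1X_1).$$

Consider the block $\Phi_{\bar s}^{-1}\circ\Phi_s$, which is a composition of $2n$ flows. At $s=\bar s$, it is the identity, and its derivative in $s$ is onto at all $q$ near $\bar q$. The fields in $\mathcal F$ are uniformly bounded near $\mathcal D$. Thus, for small $\eta'$, the path of the block at $s=\bar s$ stays within $\eta/4$ of its starting point, for every starting point in $\mathcal D$.

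Cover $\mathcal D$ by finitely many such neighborhoods, and compose the associated blocks. This gives a smooth map $F(q,s)$ and a parameter $s^0$ such that $F(q,s^0)=q$ near $\mathcal D$. The derivative $A(q)\triangleq\partial_sF(q,s^0)$ consists of the derivatives of the blocks placed side by side, so it is onto near $\mathcal D$. The map

$$(q,\lambda)\mapsto\big(q,\,F(q,s^0+A(q)^\top\lambda)\big),\qquad\lambda\in T_q\mathcal Q,$$

is injective on the zero section. Its derivative there is invertible because $AA^\top$ is invertible. By compactness, it has a smooth inverse near $\{(q,q):q\in\mathcal D\}$. Hence, for small $r$, there is a continuous $s(q,q')$ such that $F(q,s(q,q'))=q'$ and the associated path stays within $\eta/2$ of $q$.

It remains to realize each flow with (5). Let $\varsigma,\zeta\colon[0,1]\to[0,1]$ be smooth, where $\varsigma=0$ on $[0,\frac13]$, $\varsigma=1$ on $[\frac23,1]$, $\zeta=1$ on $[\frac13,\frac23]$, and $\zeta=0$ near $0$ and $1$. The flow of $X=G(\cdot,w_0)e$ for a time $s\in\mathbb R$ is realized on $[0,\Delta_0]$ by

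$$q(\tau)=\exp\big(s\varsigma(\tau/\Delta_0)X\big)(q(0)),\quad\nu(\tau)=\frac{s\,\varsigma'(\tau/\Delta_0)}{\Delta_0}e,\quad w(\tau)=\zeta(\tau/\Delta_0)w_0,$$

with $a=M(q)\dot\nu+c(q,\nu)$. The flow times are bounded, so $\nu=O(\Delta_0^{-1})$ and $a=O(\Delta_0^{-2})$ uniformly. For large $\Delta_0$, concatenating these controls yields (a) and (b). ∎

The next result is the converse of Theorem 1(a). One design serves all routes with a given margin and a given bound on the tether radius.

**Theorem 2.** Let Assumption 1 be satisfied, let $\varepsilon\in(0,1)$, and let $R>0$. There exists $T_0>0$ such that for all $T,\delta,\xi$ with $T-\delta\ge T_0$, there is a spline design with these $T,\delta,\xi$ that executes every $\varepsilon$-route with $\Lambda(x_{\rm r})<R$. The executions have $\gamma\equiv0$ and uniformly bounded $\omega$.

*Proof.* All constants below are independent of $t$ and of the route.

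*Step 1: Feasible plans.* For each $t\ge0$, we construct a control $\mu_t\colon[0,T]\to\mathcal U$ in three pieces. Its trajectory from $x_{\rm r}(t)$ is denoted by $y_t$.

The first piece brakes along the route. Choose $T_{\rm b}$ such that $-M(q)\nu/T_{\rm b}\in\varepsilon\mathcal A$ for all $(q,\nu)\in\mathcal C_{\rm s}$. For $\tau\in[0,T_{\rm b}]$, let $\lambda\triangleq1-\tau/T_{\rm b}$, and define

$$y_t(\tau)\triangleq(q_{\rm r},\lambda\nu_{\rm r}),\qquad\mu_t(\tau)\triangleq\big(\lambda^2a_{\rm r}-M(q_{\rm r})\nu_{\rm r}/T_{\rm b},\ w_{\rm r}\big),$$

where the route is evaluated at $t+\tau-\tau^2/(2T_{\rm b})$. This argument has derivative $\lambda$ with respect to $\tau$, so homogeneity of $c$ implies that (5) is satisfied. The control is admissible because $(1-\varepsilon)\mathcal A+\varepsilon\mathcal A=\mathcal A$. Assumption 1(c) implies that $h_{\rm s}(y_t(\tau))\ge\varepsilon$. This piece ends at $(q_{\rm r}(t+T_{\rm b}/2),0)$.

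The second piece follows the return path. Let $\mathcal G$ and $g_t$ be given by Lemma 1, and let $\mathcal D$ be the compact set of configurations visited by paths in $\mathcal G$. Assumption 1(c) implies that $h_{\rm s}>0$ on $\mathcal D\times\{0\}$, and thus on its closed $\eta_1$-neighborhood for some $\eta_1>0$. Apply Lemma 2 with $\mathcal D$ and $\eta_1$. Since $\mathcal G$ is equicontinuous, there exists $N$ such that, for all $g\in\mathcal G$, consecutive configurations $q_i$ of the points $g(i/N)$ are within $r$. Take $g=g_{t+T_{\rm b}/2}$, and apply $\sigma_{q_0,q_1},\ldots,\sigma_{q_{N-1},q_N}$ in order. This piece ends at time

$$T_0\triangleq T_{\rm b}+N\Delta$$

in the state $(q_N,0)$. By Assumption 1(c), this state lies in a fixed compact subset of $\operatorname{int}\mathcal C_{\rm b}$.

The third piece follows $f_{\rm b}$ on $[T_0,T]$, with $\mu_t\triangleq u_{\rm b}(y_t)$. The flow maps of $f_{\rm b}$ are open and map $\mathcal C_{\rm b}$ into itself, so they map $\operatorname{int}\mathcal C_{\rm b}$ into itself. Thus, compactness yields $m_0>0$ such that

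$$h_{\rm s}(y_t(\tau))\ge2m_0\ \text{ for all }\tau\in[0,T],\qquad h_{\rm b}(y_t(T))\ge2m_0.\tag{6}$$

The first piece of $\mu_t$ is uniformly bounded and uniformly Lipschitz in $(t,\tau)$. The other two pieces depend continuously on $g_{t+T_{\rm b}/2}\in\mathcal G$. Hence, all $\mu_t$ lie in one compact subset of $L^1([0,T],\mathbb R^m)$, and the maps $t\mapsto\mu_t$ have a common modulus of continuity in $L^1$.

*Step 2: Spline parameters.* Define

$$\langle\mu\rangle_i\triangleq\frac{\int_0^T\beta_i\mu\,{\rm d}\tau}{\int_0^T\beta_i\,{\rm d}\tau},\qquad S_p\mu\triangleq\sum_{i=1}^p\langle\mu\rangle_i\beta_i.$$

Since the $\beta_i$ are nonnegative and sum to one, $\|S_p\mu\|_1\le\|\mu\|_1$. Also, $S_p\mu\to\mu$ for continuous $\mu$ as $p\to\infty$. Thus, $S_p\mu\to\mu$ uniformly on compact subsets of $L^1$. For $\eta\in(0,\varepsilon]$, let

$$\hat\mu_t\triangleq\frac{1-\eta}{\eta}\int_t^{t+\eta}\mu_s\,{\rm d}s,\qquad\theta_1(t)\triangleq u_{\rm r}(t),\qquad\theta_i(t)\triangleq\langle\hat\mu_t\rangle_i\ \ (i\ge2).$$

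Then, $\theta$ is continuously differentiable, $\theta_i(t)\in(1-\eta)\mathcal U$, and $\|\dot\theta_i\|\le\max\{1/\varepsilon,(\operatorname{diam}\mathcal U)/\eta\}$. Furthermore,

$$\|u_{\rm p}(\cdot;\theta(t))-\mu_t\|_1\le\|\hat\mu_t-\mu_t\|_1+\|S_p\mu_t-\mu_t\|_1+\frac{T\operatorname{diam}\mathcal U}{p-1}.\tag{7}$$

By Step 1, the right side of (7) is uniformly small for small $\eta$ and large $p$.

Let $\bar x(t)\triangleq(x_{\rm r}(t),\theta(t),0)$. Since $\pi(0,x;\theta)=\theta_1$, it follows that $\bar x$ solves (3) with $(\omega,z)=(\dot\theta,0)$, and the executed control is exactly $u_{\rm r}$.

Since $\xi=0$ on $[0,T_0]$ and $\mu_t=u_{\rm b}(y_t)$ on $[T_0,T]$, the trajectory $y_t$ solves

$$\frac{{\rm d}y}{{\rm d}\tau}=f\big(y,[1-\xi]\mu_t+\xi u_{\rm b}(y)\big).$$

The predicted flow $\phi(\cdot;\bar x(t))$ solves the same initial-value problem with $u_{\rm p}(\cdot;\theta(t))$ in place of $\mu_t$. The functions $f$ and $u_{\rm b}$ are Lipschitz for states in a compact neighborhood of $\mathcal C_{\rm s}$. Hence, Grönwall's inequality, (6), and (7) allow us to fix $\eta$ and $p$ such that for all $t\ge0$,

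$$\psi_{\rm s}(\bar x(t))\ge m_0,\qquad\psi_{\rm t}(\bar x(t))\ge m_0.$$

*Step 3: Barrier constraints.* The set $((1-\eta)\mathcal U)^p$ is a compact subset of $\operatorname{int}\mathcal U^p$. Choose $k$ positive on it and such that $\{k\ge0\}\subseteq\mathcal U^p$. If $\mathcal U$ is a polytope, then a sufficiently sharp soft minimum as in [1] is one choice. Decrease $m_0$ so that $k(\theta(t))\ge m_0$. Then, $\bar x(t)\in\Psi$.

The state $\bar x(t)$ stays in a fixed compact set, its velocity is uniformly bounded, and $\dot\gamma=0$. Since $k,\psi_{\rm s},\psi_{\rm t}$ are locally Lipschitz in $(x,\theta)$, their derivatives in (4) are bounded in magnitude by a constant $\kappa$. Choose $\alpha_\theta,\alpha_{\rm s},\alpha_{\rm b}$ to be at least $\kappa$ at $m_0$. This is possible because increasing $\alpha_{\rm s}$ and $\alpha_{\rm b}$ on $[0,\infty)$ preserves (2). The remaining constraint in (4) reads $0\ge0$. Thus, $(\dot\theta(t),0)\in K(\bar x(t))$ for all $t\ge0$. ∎

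Theorem 2 concerns the motions that the constraints (4) permit. Given the initial lift, the construction uses a finite preview of the route. It does not assert that descent on a prescribed cost finds this execution.

### C. The Finite-Index Criterion

The following result solves Problem 1 under Assumption 1.

**Corollary 1.** Let Assumption 1 be satisfied. Then, the following statements hold:

*(a)* A route is executable if and only if $\Lambda(x_{\rm r})<\infty$.

*(b)* A periodic route is executable if and only if, for some $j\ge1$, the loop formed by $j$ periods is freely homotopic in $\mathcal C_{\rm s}$ to a loop in $\mathcal C_{\rm b}$.

*(c)* Every route is executable if and only if $\operatorname{ind}\mathcal B<\infty$ for some component $\mathcal B$ of $\mathcal C_{\rm b}$. In this case, for each $\varepsilon\in(0,1)$, one spline design executes all $\varepsilon$-routes.

*Proof.* Theorems 1 and 2 imply (a).

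To prove (b), note that the values of a lift at multiples of the period form a forward orbit of a permutation of a fiber. The lift is bounded if and only if this orbit is finite, that is, the lift closes after $j$ periods for some $j\ge1$. By (F2), a closed lift is freely homotopic into $\tilde{\mathcal B}$. Conversely, a free homotopy into $\mathcal B$ lifts from $\iota$ by (F1), which gives a closed lift.

To prove (c), first assume $\operatorname{ind}\mathcal B<\infty$. Then, $\ell$ is bounded, and Theorem 2 applies with any $R>\max\ell$.

Next, assume every component has infinite index. Fix $x_*=(q_*,0)\in\operatorname{int}\mathcal C_{\rm s}$ and a finite generating set of $\pi_1(\mathcal C_{\rm s},x_*)$ that is closed under inverses. By Assumption 1(c), each generator is represented by a loop in $\operatorname{int}\mathcal C_{\rm s}$ on which $\nu=0$. Sample this loop finely, and join the samples using Lemma 2 with small $\eta$. The resulting maneuver is uniformly close to the loop, and thus homotopic to it. By Lemma 2(b), every infinite concatenation of these finitely many maneuvers is a route.

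Enumerate the countably many triples $(\mathcal B,y,R)$, where $y\in\tilde{\mathcal C}_{\mathcal B}$ lies over $x_*$ and $R$ is a positive integer. For each triple in turn, append maneuvers so that the lift from $y$ of the entire concatenation ends where $\ell>R$. This is possible by (F3) because $\ell$ is unbounded on the fiber. The resulting route has $\Lambda(x_{\rm r})=\infty$, so it is not executable. ∎

Part (b) separates three architectures. If the plan is a continuous function of the state, as for a standard backup CBF, then $H$ deforms a single period into $\mathcal C_{\rm b}$, so $j=1$ is necessary. A P-CBF needs only some $j\ge1$. If the plan may jump, as in MPC, then no topological condition is needed. Indeed, finitely many return paths, preceded by short geodesics, serve all points of $\{h_{\rm s}\ge\varepsilon\}$, and Step 1 turns them into feasible plans of a common duration.

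## VI. Length of the Prediction Horizon

The horizon $T_0$ in Theorem 2 depends on the homotopies $\Gamma_{ij}$. This section shows that, in general, no other construction can replace it with a computable bound.

Fix $n\ge4$, and consider $\dot q=\nu$, $\dot\nu=a$, where $q\in\mathbb R^n$ and $\mathcal U=[-1,1]^n$. Let

$$h_{\rm s}(x)=P(q)-\|\nu\|^2,\qquad h_{\rm b}(x)=\tfrac14-\|q\|^2-\|\nu\|^2.$$

Let $u_{\rm b}(x)=-q-\nu$ on $\mathcal C_{\rm b}$, with smooth saturation elsewhere. A polynomial $P$ with rational coefficients is a *workspace polynomial* if $\mathcal Q_{\rm s}\triangleq\{P\ge0\}$ is regular and connected, and $P\ge1$ on the unit ball. In this case, Assumption 1 and the assumptions of Section III hold, $\mathcal C_{\rm b}$ is a ball, and $\operatorname{ind}\mathcal C_{\rm b}=|\pi_1(\mathcal Q_{\rm s})|$.

We use three known results.

- **(G1)** There is a computable sequence of finite presentations of groups $\Sigma_j$ such that each $\Sigma_j$ is trivial or has an element of infinite order, and no algorithm decides which. This is the Adian–Rabin construction [21], applied to the free product of $\mathbb Z$ and a group with unsolvable word problem.
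- **(G2)** Every finitely presented group is the fundamental group of a compact connected polyhedron in $\mathbb R^4$ [22], and thus of a smooth compact neighborhood of it in $\mathbb R^n$ [23].
- **(G3)** First-order statements about semialgebraic sets defined over $\mathbb Q$ are decidable. The components of such sets are path connected and computable, and compact ones can be triangulated effectively [24].

**Theorem 3.** For the double integrator above, the following statements hold:

*(a)* No algorithm decides, given a workspace polynomial $P$, whether every route is executable.

*(b)* There is no computable integer-valued function $\bar T(P,\varepsilon)$, defined for all workspace polynomials and rational $\varepsilon\in(0,1)$, with the following property: whenever $\mathcal Q_{\rm s}$ is simply connected, every periodic $\varepsilon$-route is executed by some design with $T\le\bar T(P,\varepsilon)$.

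*Proof.* We first show that each $\Sigma_j$ is realized by a workspace polynomial. By (G2), $\Sigma_j$ is the fundamental group of a connected regular set $\{F\ge0\}$, which lies in an open ball of integer radius $b$ about the origin. Approximate $F$ in $C^1$ on the ball of radius $3b$ by a rational polynomial, and subtract $(\|q\|/2b)^{2i}$ with $i$ large. The result is $C^1$-close to $F$ for $\|q\|\le b$ and is negative elsewhere. Hence, its zero-superlevel set is regular and diffeomorphic to $\{F\ge0\}$. A rational translation and rescaling yield a workspace polynomial.

Such a polynomial $P_j$ can be computed from $j$. Use (G3) to enumerate the workspace polynomials together with presentations of their fundamental groups, and search in parallel for Tietze transformations to the presentation of $\Sigma_j$. By Corollary 1(c), every route for $P_j$ is executable if and only if $\Sigma_j$ is trivial. Thus, (G1) implies (a).

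To prove (b), assume for contradiction that $\bar T$ exists, and let $P=P_j$. Since $\mathcal Q_{\rm s}$ has a smooth boundary, there is a rational $r>0$ such that each point of $\mathcal O\triangleq\{q:\operatorname{dist}(q,\mathcal Q_{\rm s})<r\}$ has a unique nearest point in $\mathcal Q_{\rm s}$. Thus, $\mathcal O$ retracts onto $\mathcal Q_{\rm s}$. Use (G3) to compute such an $r$ and a positive integer $\bar\nu$ with $\bar\nu^2\ge\max P$.

Let $g\colon[0,1]\to\{P>0\}$ be a closed polygon based at $0$ with rational vertices. Traversing each edge slowly from rest to rest with a fixed polynomial profile gives a periodic $\varepsilon$-route, and (G3) allows a rational $\varepsilon$ to be computed. Choose an integer $N>\bar\nu\bar T(P,\varepsilon)/r$, and define the semialgebraic set

$$Y\triangleq\{(s,q_1,\ldots,q_N):s\in[0,1],\ \text{the polygon }g(s),q_1,\ldots,q_N,0\text{ lies in }\mathcal O\}.$$

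Its slices at $s=0$ and $s=1$ are the same set $Y_0$. Form a finite directed graph whose vertices are the components of $Y_0$. Include an arc from $V$ to $V'$ if $\{0\}\times V$ and $\{1\}\times V'$ lie in one component of $Y$. We say that $g$ *passes* if this graph has a directed cycle, which is decidable by (G3).

Each vertex $V$ determines a class $[V]\in\pi_1(\mathcal O,0)$, and an arc from $V$ to $V'$ implies that $[V]=[g][V']$. Thus, a cycle of length $i$ gives $[g]^i=1$ in $\pi_1(\mathcal O,0)$. By the retraction, every $g$ that passes has finite order in $\pi_1(\mathcal Q_{\rm s},0)$. If $\Sigma_j$ is nontrivial, then some rational polygon has infinite order, and so does not pass.

If $\Sigma_j$ is trivial, then a design with $T\le\bar T(P,\varepsilon)$ executes the route along $g$. Let $q_i(t)$ be the configuration of $H(t,iT/N)$, where $H$ is from the proof of Theorem 1. The first $N$ edges of the resulting polygon start in $\mathcal Q_{\rm s}$ and are shorter than $r$, and the last edge lies in the unit ball. Hence, each period traces a path in $Y$ from $s=0$ to $s=1$. The graph therefore has an infinite walk, so $g$ passes.

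Thus, $\Sigma_j$ is nontrivial if and only if some rational polygon does not pass, which makes nontriviality semidecidable. Triviality is also semidecidable, by enumerating consequences of the relations. This contradicts (G1). ∎

In contrast, a horizon that gives every state of every $\varepsilon$-route some feasible plan is computable. Cover $\{P\ge\varepsilon\}$ by finitely many rational balls with closures in $\{P>0\}$, and find a polygon in $\{P>0\}$ from each center to the origin. The plan brakes, moves to a center, and follows that polygon. Hence, Theorem 3(b) is caused by continuity of the plan.

## VII. Application to Autonomous Car and Spacecraft

Consider the car of [1], which has position $\mathsf p\in\mathbb R^2\cong\mathbb C$, heading $\vartheta\in S^1$, and dynamics

$$\dot{\mathsf p}=\nu(\cos\vartheta,\sin\vartheta),\qquad\dot\vartheta=\nu\tan w,\qquad\dot\nu=a,$$

where $|a|\le2$ and $|w|\le1$. As in [1], let $h_{\rm s}(\mathsf p,\nu)$ be a soft minimum of position constraints and the speed bounds $2\pm\nu$. Let $h_{\rm b}=h_{\rm s}-\nu^2/4-\epsilon_{\rm b}$, where $\epsilon_{\rm b}>0$. Assume the conditions of Section III are satisfied.

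Assumption 1(a) holds with $M=1$ and $c=0$. Two steering angles give the forward and heading directions, and their bracket gives the lateral direction, which confirms (b). Part (c) holds because $h_{\rm s}$ and $h_{\rm b}$ are nonincreasing in $|\nu|$.

Define the *driving area* $\mathcal E_{\rm s}\triangleq\{\mathsf p:h_{\rm s}(\mathsf p,0)\ge0\}$ and the *parking area* $\mathcal E_{\rm b}\triangleq\{\mathsf p:h_{\rm s}(\mathsf p,0)\ge\epsilon_{\rm b}\}$. A *hole* is a component of the complement of $\mathcal E_{\rm s}$, including the unbounded one.

**Proposition 1.** Every route of the car is executable if and only if some component of the parking area separates every two holes.

*Proof.* Scaling $\nu$ to zero retracts $(\mathcal C_{\rm s},\mathcal C_{\rm b})$ onto $(\mathcal E_{\rm s}\times S^1,\mathcal E_{\rm b}\times S^1)$. Thus, it suffices to compute the index of each component $\mathcal E$ of $\mathcal E_{\rm b}$ in $\mathcal E_{\rm s}$. On the Riemann sphere, the complement of $\mathcal E$ is a union of disjoint open discs.

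If each disc contains at most one hole, then $\mathcal E_{\rm s}$ is obtained from $\mathcal E$ by attaching discs and annuli, each along one circle. Hence, the index is $1$.

If one disc contains two holes, then choose points $o_1,o_2\in\mathbb C$ in them, and let $\chi$ be the argument of $(\mathsf p-o_1)/(\mathsf p-o_2)$, measured in turns. Then, $\chi$ has a real-valued branch on $\mathcal E$ but winds once along the boundary of the first hole. The image of $\pi_1(\mathcal E)$ therefore lies in the kernel of a nonzero homomorphism $\pi_1(\mathcal E_{\rm s})\to\mathbb Z$, so the index is infinite. Corollary 1(c) completes the proof. ∎

Thus, one passage that is wide enough for driving but too narrow for parking makes some routes impossible at every horizon.

**Example 1.** Consider two circular obstacles of radius $1$ with centers $o_1,o_2$. Assume the passage between them is open, but $h_{\rm s}(\mathsf p,0)<\epsilon_{\rm b}$ on the segment from $o_1$ to $o_2$. Off this segment, $\chi$ has a branch with values in $(-\frac12,\frac12)$. Since $|\nu|\le2$ and $|\mathsf p-o_i|\ge1$ on $\mathcal C_{\rm s}$, the argument changes by at most $4$ rad/s, which is less than $0.64$ turns per second. For the horizon $T=4$ s used in [1], Theorem 1(c) bounds the net change of $\chi$ by $6.12$. Hence, the car completes at most six consecutive laps of a route that circles one obstacle and not the other, for every cost and every parametrization. △

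**Example 2.** Consider a rigid spacecraft with attitude $q\in{\rm SO}(3)$ and dynamics $\dot q=q\nu^\times$, $M\dot\nu+\nu\times M\nu=a$. The boresight $e_3$ is a principal axis of the inertia $M$. Let

$$h_{\rm s}=b+e_3^\top qe_3-\|\nu\|^2,\qquad h_{\rm b}=\rho-\operatorname{tr}(I-q)-\tfrac12\nu^\top M\nu,$$

where $b>0$, $b\ne1$, and $\rho>0$ is small. Then, $\mathcal C_{\rm b}\subset\operatorname{int}\mathcal C_{\rm s}$ is a ball about one hold attitude, and a proportional-derivative backup control satisfies (2). Assumption 1 holds. Consider the torque-free route that starts at $q=I$ and spins about $e_3$ at unit rate.

If $b>1$, then no attitude is forbidden, and $\operatorname{ind}\mathcal C_{\rm b}=|\pi_1({\rm SO}(3))|=2$. By Corollary 1, a spline design executes the spin forever. The plan sheds pairs of turns as in Dirac's belt trick. Since one turn is not contractible, no plan that is a continuous function of the state can do this.

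If $b<1$, then the boresight must avoid a cone about $-e_3$. The safe attitudes form a circle bundle over a disc, so $\pi_1(\mathcal C_{\rm s})\cong\mathbb Z$, and one turn is a generator. By Corollary 1(b), no design executes the spin. This holds however narrow the cone is, even though the boresight points directly away from it at all times. △

## References

[1] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for non-control-affine systems," arXiv:2609.13591, 2026.

[2] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for real-time safe optimal control," arXiv:2606.00297, 2026.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Contr.*, 2017.

[4] T. Gurriet *et al.*, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, 2020.

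[5] D. E. J. van Wijk *et al.*, "Generalizations of backup control barrier functions: Expansion and adaptation for input-bounded safety-critical control," arXiv:2603.18450, 2026.

[6] M. Vahs, R. I. Cabral Muchacho, F. T. Pokorny, and J. Tumova, "Forward invariance in trajectory spaces for safety-critical control," *IEEE Int. Conf. Robot. Autom.*, 2025.

[7] T. Kim, A. D. Menon, A. Trivedi, and D. Panagou, "Backup-based safety filters: A comparative review of backup CBF, model predictive shielding, and gatekeeper," arXiv:2604.02401, 2026.

[8] D. Q. Mayne *et al.*, "Constrained model predictive control: Stability and optimality," *Automatica*, 2000.

[9] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Contr. Lett.*, 2000.

[10] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

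[11] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[12] S. Kim, S. Bhattacharya, and V. Kumar, "Path planning for a tethered mobile robot," *IEEE Int. Conf. Robot. Autom.*, 2014.

[13] "Efficient computation of a continuous topological model of the configuration space of tethered mobile robots," arXiv:2512.07303, 2025.

[14] A. V. Sarychev, "On homotopy properties of the space of trajectories of a completely nonholonomic differential system," *Soviet Math. Dokl.*, 1991.

[15] F. Boarotto and A. Lerario, "Homotopy properties of horizontal path spaces and a theorem of Serre in subriemannian geometry," *Comm. Anal. Geom.*, 2017.

[16] F. Bullo and K. M. Lynch, "Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems," *IEEE Trans. Robot. Autom.*, 2001.

[17] A. Nabutovsky, "Fundamental group and contractible closed geodesics," *Comm. Pure Appl. Math.*, 1996.

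[18] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[19] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[20] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Contr.*, 1974.

[21] M. O. Rabin, "Recursive unsolvability of group theoretic problems," *Ann. Math.*, 1958.

[22] A. N. Dranišnikov and D. Repovš, "Embedding up to homotopy type in Euclidean space," *Bull. Austral. Math. Soc.*, 1993.

[23] M. W. Hirsch, "Smooth regular neighborhoods," *Ann. Math.*, 1962.

[24] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
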